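# Preference elicitation with quasi-concave choice functions: the optimal trade-off between questions and decision quality

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference robust optimization selects a decision on the basis of pairwise comparisons. We determine how good a decision can be guaranteed from a given number of imprecise comparisons when the choice function is only known to be increasing, quasi-concave and Lipschitz. Suppose there are $m$ decision variables, and answers are unreliable whenever two prospects differ in value by at most $\delta$. For $\delta\le(4m)^{-5}$ and every $T$ above a fixed polynomial in $m\log(1/\delta)$, the smallest loss that $T$ questions can guarantee is
$$\Theta\Big(\delta+\frac{\delta\,m\log(1/\delta)}{\log T}\Big).$$
The upper bound is attained in polynomial time by a purely ordinal algorithm. It does not depend on the number of attributes or on the state space, which may be infinite. Consequently, under logit or probit errors an $\varepsilon$-optimal decision can be found with $\mathrm{poly}(m,\log(1/\varepsilon))\,\varepsilon^{-2}$ questions, and the exponent of $\varepsilon$ is optimal. If the errors may depend on the whole history of the interview, the optimal loss is still attained up to a factor $O(\log T)$. Our questions concern decisions with a hypothetical subsidy. Comparisons between feasible decisions alone require exponentially many questions.

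## 1 Introduction

An analyst who optimizes on behalf of a decision maker seldom knows her preferences. Preference robust optimization (PRO) responds by collecting pairwise comparisons, forming the ambiguity set of choice functions that agree with them, and optimizing against the worst member of this set. The resulting decision is only as informative as the comparisons. A basic question is therefore how many are needed before the decision is nearly optimal for the true preferences, given that some answers will be wrong.

Armbruster and Delage [2] develop PRO for expected utility, and Delage and Li [8] do so for convex risk measures. Haskell, Huang and Xu [12] retain only two behavioral axioms: more is preferred to less (monotonicity), and diversification does no harm (quasi-concavity). They allow multi-attribute prospects and evaluate the robust choice function on a finite state space by mixed-integer programming. Wu, Haskell, Huang and Xu [21] replace the integer program by a sequence of linear programs. Both papers take the comparisons as given. In [12], the benefit of further comparisons is examined experimentally, and general state spaces are left for future work.

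Interactive methods for quasi-concave value functions go back at least to Korhonen, Wallenius and Zionts [15]. Recent work on elicitation for PRO treats narrower classes. Wei, Liu and Xu [20] consider linear and univariate utilities, and Chen and Liu [6] consider expected utility with response errors.

With exact answers, comparison against a fixed prospect is a membership oracle for a convex set, and classical methods apply [11, 18]. Gasnikov et al. [10] and Scheinberg and Xiong [19] give descent methods for convex preferences under regularity conditions. With noisy answers, Jamieson, Nowak and Recht [13] treat smooth strongly convex objectives, while Chen, Scheinberg and Xiong [7] estimate gradients and find stationary points.

The closest results concern approximately concave functions. Belloni, Liang, Narayanan and Rakhlin [3] obtain loss $O(m\delta)$ in polynomial time from values that are within $\delta$ of a concave function. Li and Risteski [16] show that this is essentially optimal for small $\delta$.

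These results do not cover the class in [12] when answers are imprecise. A quasi-concave function can be almost flat on a large region, so a small error in value can move an indifference surface a long way. The set of prospects that the decision maker accepts may then be far from convex, or disconnected. In addition, comparisons provide no numerical scale on which to run the annealing method of [3]. To our knowledge, no guarantee polynomial in the dimension was available in this setting.

This paper makes three contributions.

- **The optimal trade-off.** We determine the minimax loss up to absolute constants, jointly in the dimension, the imprecision and the number of questions (Theorem 3.2).
- **A polynomial-time ordinal algorithm.** The upper bound comes from a random walk on subsidized decisions, whose analysis requires no mixing (Theorem 3.3). It gives a guarantee on the true loss of the maximin PRO decision, and the rate $\varepsilon^{-2}$ under random errors.
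- **History-dependent errors.** A second procedure tolerates arbitrary dependence of the errors on earlier questions, at the cost of a logarithmic factor in the loss (Theorem 3.4).

Several ingredients are borrowed. Translation along a positive direction and the representation of level sets by risk measures come from [5, 12]. Ball walks and rounding from samples are standard [14], as is the use of entropy increments to control the regularity of a walk [4]. Hiding a direction behind a radial function is the approach of [16]. Section 6 uses a determinant potential in the spirit of [9].

Section 2 fixes the setting and Section 3 states the main results. Section 4 develops the algorithm, Section 5 proves the lower bounds, and Section 6 treats history-dependent errors. Section 7 concludes.

## 2 Preliminaries

Let $(\Omega,\mathcal B)$ be any measurable space. The prospect space $\mathcal L$ consists of the bounded measurable maps $X:\Omega\to\mathbb R^n$, with the supremum norm and the pointwise order. The prospect equal to one in every attribute and state is $\mathbf 1$. We write $|\cdot|$ for the Euclidean norm and $B(x,r)$ for a closed Euclidean ball. Logarithms are natural.

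**Definition 2.1.** The class $\mathcal R$ consists of the functions $\rho:\mathcal L\to\mathbb R$ with the following properties.

(i) (Monotonicity) $X\le Y$ implies $\rho(X)\le\rho(Y)$.

(ii) (Quasi-concavity) $\rho(pX+(1-p)Y)\ge\min\{\rho(X),\rho(Y)\}$ for $p\in[0,1]$.

(iii) (Lipschitz continuity) $|\rho(X)-\rho(Y)|\le\|X-Y\|_\infty$.

A decision $z\in\mathcal Z$ produces the prospect $G(z)$. The analyst knows $\mathcal Z$ and $G$, but not $\rho$.

**Assumption 2.2.** (i) The set $\mathcal Z\subset\mathbb R^m$ is compact and convex, with $B(0,1/m)\subset\mathcal Z\subset B(0,1)$.

(ii) The map $G:\mathcal Z\to\mathcal L$ is continuous and pointwise concave, with $\|G(z)-G(z')\|_\infty\le1$ for all $z,z'$.

The numerical constants are normalizations. By John's theorem every convex body has an affine image satisfying (i), and prospects and values can be rescaled.

Let $z^*$ maximize $\rho(G(z))$ and put $\rho^*=\rho(G(z^*))$. The *loss* of a decision $z$ is $\rho^*-\rho(G(z))$. Throughout, $D=m+1$.

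## 3 Elicitation model and main results

A *question* $(W,Y)$ asks whether $W$ is preferred to $Y$. A *procedure* chooses questions adaptively, possibly at random, and then outputs a decision. We model imprecision by a just noticeable difference [1, 17].

**Definition 3.1.** A decision maker is *$\delta$-accurate* for $\rho$ if she answers yes whenever $\rho(W)>\rho(Y)+\delta$ and no whenever $\rho(W)<\rho(Y)-\delta$. She is *memoryless* if, conditionally on the past, the probability of a yes is a fixed measurable function of $(W,Y)$.

A memoryless decision maker may be systematically biased, intransitive or random. For example, she may follow any measurable function within $\delta/2$ of $\rho$, so she need only satisfy the axioms approximately.

Define $\varepsilon^*(m,\delta,T)$ as the infimum of all $\varepsilon$ with the following property. For every problem satisfying Assumption 2.2, some procedure asks at most $T$ questions and has loss at most $\varepsilon$ with probability at least $2/3$, for every $\rho\in\mathcal R$ and every memoryless $\delta$-accurate decision maker.

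**Theorem 3.2.** *There are absolute constants $c,C>0$ such that, for $m\ge1$, $0<\delta\le(4m)^{-5}$ and $T\ge(100\,m\log(1/\delta))^{40}$,*
$$c\,\delta\Big(1+\frac{m\log(1/\delta)}{\log T}\Big)\le\varepsilon^*(m,\delta,T)\le C\,\delta\Big(1+\frac{m\log(1/\delta)}{\log T}\Big).$$
*The lower bound holds for all $T\ge2$.*

The upper bound is a special case of the next result, which places no restriction on $\delta$.

**Theorem 3.3.** *Let $\eta\in(0,1/2]$ and $H=D\log(2m/\eta)$, and let $N\ge40H$ be an integer. Algorithm 1, whose only parameters are $\eta$ and $N$, asks at most $N^{40}$ questions. It uses $N^{O(1)}$ real arithmetic operations, membership tests for $\mathcal Z$ and evaluations of $G$. For every $\rho\in\mathcal R$, $\delta\ge0$ and memoryless $\delta$-accurate decision maker, with probability at least $1-2/N$ its loss is at most*
$$(2\delta+\eta)\Big(3+\frac{H}{\log N}\Big).\tag{1}$$

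**Theorem 3.4.** *There is an absolute constant $C$ such that, for each $\eta\in(0,1/2]$, some procedure with at most $(m\log(2m/\eta))^C$ questions has the following guarantee. For every $\rho\in\mathcal R$, $\delta\ge0$ and $\delta$-accurate decision maker, memoryless or not, its loss is at most $C(\delta+\eta)\,m\log(2m/\eta)$ with probability at least $2/3$.*

## 4 Optimization by random walks on level sets

### 4.1 Subsidized prospects

Any decision with a subsidy of $\mathbf 1$ is at least as good as $z^*$. We aim to reduce the subsidy to $\eta$ while giving up little value. Define
$$\mathcal X=\{x=(\xi,y)\in\mathbb R^m\times\mathbb R:\ y\ge\tfrac12,\ \xi/y\in\mathcal Z\},\qquad W(x)=G(\xi/y)+\tfrac1y\mathbf 1,$$
and
$$K(u)=\{x\in\mathcal X:\rho(W(x))\ge u\},\qquad \mathcal X_0=B\big(0,\tfrac1{2m}\big)\times\big[\tfrac12,1\big],\qquad v^*=(z^*,1).$$
In these coordinates, the unknown optimum is a common recession direction of the level sets.

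**Proposition 4.1.** *For $u\le\rho^*$, the following assertions hold.*

*(i) $K(u)$ is convex.*

*(ii) $\mathcal X_0\subset K(u)$.*

*(iii) $K(u)+tv^*\subset K(u)$ for all $t\ge0$.*

*Proof.* Part (i). Let $x=t_1x_1+t_2x_2$ be a convex combination of points of $K(u)$, and put $p_l=t_ly_l/y$. Then $p_1+p_2=1$, $\xi/y=\sum_lp_l\xi_l/y_l$ and $1/y=\sum_lp_l/y_l$. Hence $x\in\mathcal X$, and concavity of $G$ gives $W(x)\ge\sum_lp_lW(x_l)$. Monotonicity and quasi-concavity give $x\in K(u)$.

Part (ii). On $\mathcal X_0$ we have $|\xi/y|\le1/m$ and $1/y\ge1$. Thus $x\in\mathcal X$ and $W(x)\ge G(z^*)$.

Part (iii). With $p=y/(y+t)$, the same calculation gives $W(x+tv^*)\ge pW(x)+(1-p)G(z^*)$. ∎

We seek a point of a high level set with $y>1/\eta$. The remaining points lie in $B(0,1/\eta)\times[0,1/\eta]$, so
$$\operatorname{vol}\{x\in\mathcal X:y\le1/\eta\}\le e^H\operatorname{vol}\mathcal X_0.\tag{2}$$

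Our benchmarks are $Y_i=G(0)+(i\eta-1)\mathbf 1$ for $0\le i\le I=\lceil2/\eta\rceil$. They satisfy
$$Y_0\le G(z)\le Y_I\quad(z\in\mathcal Z),\qquad \rho(Y_{i+1})\le\rho(Y_i)+\eta.\tag{3}$$

A point $x$ is *accepted at level $i$* if $x\in\mathcal X$ and either $i=0$ or the answer to $(W(x),Y_i)$ is yes. Each such test uses a new question. Call level $i$ *safe for $u$* if $i=0$ or $\rho(Y_i)+\delta<u$. Accuracy and (3) imply three facts for $u\le\rho^*$.

- **(F1)** A point accepted at level $i$ belongs to $K(\rho(Y_i)-\delta)$.
- **(F2)** At a level safe for $u$, every point of $K(u)$ is accepted.
- **(F3)** Level $I$ is not safe for $u$. If level $i+1$ is not safe for $u$, then $\rho(Y_i)-\delta\ge u-2\delta-\eta$.

For the rest of this section the decision maker is memoryless, and $a_i(x)$ is the probability of acceptance at level $i$.

### 4.2 An occupation bound

Let $\sigma=1/(2D)$, so that $(1-\sigma)^D\ge1/2$. For measurable $a:\mathbb R^D\to[0,1]$, the *$a$-walk* at $x$ proposes $x'$ uniformly from $B(x,\sigma)$. It moves there with probability $a(x')$ and otherwise stays at $x$. Its kernel $P$ is reversible with respect to $\pi(dx)=a(x)\,dx$.

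The next result says that the walk spends little time in a bounded part of an unbounded convex set on which $a=1$. The values of $a$ elsewhere are arbitrary.

**Proposition 4.2.** *Let $K\subset\mathbb R^D$ be closed and convex, with $B(0,1)\subset K$ and $K+\mathbb R_+v\subset K$ for a unit vector $v$. Suppose $a=1$ on $K$. Let $R,M,t$ be positive integers and $A=(1-\sigma)(K\cap B(0,R))$. The $a$-walk $(X_s)$ started at any point of $A$ satisfies*
$$\sum_{s=1}^t\mathbb P(X_s\in A)\le\frac{2t}M+256M^2R^2D^5\log(t+1).$$

*Proof.* Put $A^+=A+\mathbb R_+v$ and $V=\operatorname{vol}B(0,\sigma)$. Convexity gives $A^++B(0,\sigma)\subset K$.

*Total entropy increase.* The first proposal is accepted, so $X_1$ is uniform on $B(X_0,\sigma)$. Let $p_s$ be the density of $X_s$ with respect to $\pi$. By reversibility $p_{s+1}=Pp_s$, and hence $p_s\le1/V$. Also $X_s\in B(X_0,s\sigma)$.

The entropy $E_s=-\int p_s\log p_s\,d\pi$ is therefore finite. We have $E_1=\log V$, and Jensen's inequality gives $E_s\le\log V+D\log s$. Writing $\Delta_s=E_{s+1}-E_s$, we obtain
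$$\sum_{s=1}^t\Delta_s\le D\log(t+1).\tag{4}$$

*Regularity along $v$.* The measure $\nu(dx,dx')=\pi(dx)P(x,dx')$ is symmetric. Thus $p_s(x)\nu$ and $p_{s+1}(x')\nu$ are both probability measures. The first is the law of $(X_s,X_{s+1})$, so its relative entropy with respect to the second is $\Delta_s$. Relative entropy dominates the squared $L^2$ distance between square roots of densities. With $g_s=\sqrt{p_s}$, this yields
$$\Delta_s\ge\frac1V\iint_{x,x'\in K,\ |x-x'|\le\sigma}\big(g_s(x)-g_{s+1}(x')\big)^2\,dx\,dx'.\tag{5}$$

Let $h=(\sigma/D)v$. The ball $O=B(h/2,\sigma-|h|/2)$ lies in $B(0,\sigma)\cap B(h,\sigma)$ and has volume $(1-\sigma)^DV\ge V/2$. For $x\in A^+$ and $x'\in x+O$,
$$\big(g_s(x)-g_s(x+h)\big)^2\le2\big(g_s(x)-g_{s+1}(x')\big)^2+2\big(g_s(x+h)-g_{s+1}(x')\big)^2.$$
All three points lie in $K$. Averaging over $x'$, integrating over $x$ and using (5) gives
$$\int_{A^+}\big(g_s(x)-g_s(x+h)\big)^2\,dx\le8\Delta_s.\tag{6}$$

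*Disjoint translates.* Let $\ell=4D^2R$, so that $|\ell h|=2R>\operatorname{diam}A$. The sets $A+j\ell h$, $0\le j<M$, are disjoint subsets of $K$. Since $\int_Kg_s^2\,dx\le1$, the $L^2$ norm of $g_s$ on one of them is at most $M^{-1/2}$. Applying (6) at most $M\ell$ times with the triangle inequality,
$$\sqrt{\mathbb P(X_s\in A)}=\|g_s\|_{L^2(A)}\le M^{-1/2}+M\ell\sqrt{8\Delta_s}.$$
Hence $\mathbb P(X_s\in A)\le2/M+16M^2\ell^2\Delta_s$. Summing and using (4) completes the proof. ∎

### 4.3 One stage

Fix $R=N^6$ and $t=N^{30}$. The hypothesis $N\ge40H$ implies $N\ge100$ and $D\le N/40$.

A *stage* transforms or discards a random point, which we call a particle. It is specified by a level $i$, an affine coordinate system on $\mathbb R^D$ called its *frame*, and the acceptance test of the preceding stage. Let $a'(x)$ be the probability of passing the preceding test. All balls, dilations and walks below refer to the frame.

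- **(a)** Discard the particle $x$ if $x\notin B(0,R)$.
- **(b)** Replace $x$ by $(1-\sigma)x$. Discard it unless it is accepted at level $i$.
- **(c)** Run the $a_i$-walk from $x$ for a number of steps uniform on $\{1,\dots,t\}$. Call the endpoint $x'$.
- **(d)** From $x'$, run $N$ independent *probes*, each a walk as in (c). A probe ending at $x''$ *returns* if $x''/(1-\sigma)$ lies in $B(0,R)$ and passes the preceding test. Discard the particle if any probe returns. Otherwise output $x'$.

Because particles can be discarded, their densities may have total mass below one.

**Proposition 4.3.** *The following assertions hold.*

*(i) If the input has Lebesgue density at most $\Lambda a'$, then the output has density at most $(\Lambda/N)a_i$, whatever the frame and level.*

*(ii) Let $u\le\rho^*$. Suppose that $a'$ vanishes outside $K(u)$, that the unit ball of the frame lies in $K(u)$, and that $i$ is safe for $u$. Then an input in $K(u)$ is discarded in (b) or (d) with probability at most $N^{-2}$.*

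*Proof.* Part (i). Let
$$b(x)=(a'\,1_{B(0,R)})\big(x/(1-\sigma)\big),\qquad Q=\frac1t\sum_{s=1}^tP^s,$$
where $P$ is the kernel of the $a_i$-walk. After (b), the density with respect to $\pi(dx)=a_i(x)\,dx$ is at most $(1-\sigma)^{-D}\Lambda b\le2\Lambda b$. By reversibility, it is at most $2\Lambda Qb$ after (c).

A probe from $x'$ returns with probability exactly $Qb(x')$. The density with respect to $\pi$ after (d) is therefore at most
$$2\Lambda\,Qb\,(1-Qb)^N\le\frac{2\Lambda}{eN}\le\frac\Lambda N.$$

Part (ii). By Proposition 4.1 and (F2), Proposition 4.2 applies to $K=K(u)$ in the frame. A particle that passes (a) is moved into $A\subset K$ and is accepted in (b). Moreover, $b\le1_A$.

Step (c) followed by one probe is a single walk whose length takes each value with probability at most $1/t$ and is at most $2t$. Taking $M=8N^3$, a given probe returns with probability at most
$$\frac1t\sum_{s=1}^{2t}\mathbb P(X_s\in A)\le\frac1{2N^3}+\frac{2^{14}N^{23}\log(2N^{30}+1)}{N^{30}}\le N^{-3},$$
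where we used $N\ge100$. A union bound over the probes finishes the proof. ∎

Every stage thus divides the density bound by $N$, and safe levels discard few particles. Safety cannot be observed, but the discard rate can. The algorithm uses it to choose levels without knowing $\delta$ or the scale of $\rho$.

### 4.4 The algorithm

Every particle starts uniformly in $\mathcal X_0$. For the first stage, the preceding test is membership in $\mathcal X_0$. Put $k=\lceil H/\log N\rceil+1$.

> **Algorithm 1.** Perform Steps 1 and 2 for $j=1,\dots,k$, and then Step 3.
>
> **Step 1 (frame).** Send $R$ new particles through stages $1,\dots,j-1$. Replace each discarded one by an independent uniform point of $\mathcal X_0$, obtaining $x_1,\dots,x_R$. Let $\bar x$ be their mean and $\Sigma=\sum_s(x_s-\bar x)(x_s-\bar x)^\top$. Stage $j$ uses the coordinates $R\,\Sigma^{-1/2}(x-\bar x)$.
>
> **Step 2 (level).** Set $i_-=0$ and $i_+=I$. While $i_+>i_-+1$, let $i=\lfloor(i_-+i_+)/2\rfloor$, and send $N^4$ new particles through stages $1,\dots,j-1$ and a trial stage with the new frame and level $i$. If at most $2N^2$ are discarded in (b) or (d) of the trial stage, set $i_-=i$. Otherwise set $i_+=i$. When the loop ends, give stage $j$ the level $i_j=i_-$.
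>
> **Step 3 (decision).** Send one new particle through all $k$ stages. Output $\hat z=\xi/y$ if it survives at $(\xi,y)$, and $\hat z=0$ otherwise.

*Proof of Theorem 3.3.*

*Cost.* We have $k\le N/20$, and each bisection takes at most $N$ steps. A particle requires at most $k(1+t+N(t+1))\le N^{32}$ questions. There are at most $k(N^6+N^5)+1\le N^7$ particles. This gives the bounds on questions and operations.

*Frames.* Put $u_0=\rho^*$ and $u_j=\min\{\rho^*,\rho(Y_{i_j})-\delta\}$. By (F1) and Proposition 4.1(ii), the test preceding stage $j$ accepts only points of $K(u_{j-1})$.

Conditionally on the earlier stages, the points in Step 1 are independent and identically distributed. They have a density by Proposition 4.3(i), and they lie in $K(u_{j-1})$. Proposition A.1(i) in the Appendix shows that the unit ball of the new frame lies in $K(u_{j-1})$.

By Proposition A.1(ii), the probability that a new particle is discarded in (a) of stage $j$ has expectation at most $2(D+1)/R\le N^{-5}$ over the choice of frame. By Markov's inequality, it exceeds $N^{-2}$ with probability at most $N^{-3}$.

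*Levels.* Let $q_i$ be the probability that a new particle is discarded in (b) or (d) of the trial stage with level $i$. By Chernoff's bounds, except with probability $e^{-N^2/3}$, a trial sets $i_-=i$ if $q_i\le N^{-2}$ and sets $i_+=i$ if $q_i>4N^{-2}$.

Let $\mathcal E$ be the event that none of these exceptions occurs, for frames or for levels. Then
$$\mathbb P(\mathcal E^c)\le kN^{-3}+N^2e^{-N^2/3}\le N^{-2}.$$
By Proposition 4.3(ii), every level safe for $u_{j-1}$, including level $0$, has $q_i\le N^{-2}$. On $\mathcal E$ it follows that $q_{i_j}\le4N^{-2}$ and that $i_j+1$ is not safe for $u_{j-1}$. By (F3), $u_j\ge u_{j-1}-2\delta-\eta$. Hence
$$u_k\ge\rho^*-k(2\delta+\eta).\tag{7}$$

*The decision.* Fix the stages, with $\mathcal E$ holding. The last particle is discarded with probability at most $5kN^{-2}\le1/(4N)$. By Proposition 4.3(i), its final density is at most $N^{-k}/\operatorname{vol}\mathcal X_0$. By (2), it survives with $y\le1/\eta$ with probability at most $e^HN^{-k}\le1/N$.

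Altogether, with probability at least $1-2/N$, inequality (7) holds and the particle ends in $K(u_k)$ with $y>1/\eta$. Lipschitz continuity then gives $\rho(G(\hat z))\ge u_k-\eta$, which implies (1). ∎

*Proof of the upper bound in Theorem 3.2.* Take $\eta=\delta$ and $N=\lfloor T^{1/40}\rfloor$. Since $2m\le\delta^{-1/5}$, we have $H\le2.4\,m\log(1/\delta)$, and so $N\ge40H$. Now apply (1). ∎

### 4.5 Robust decisions and random errors

Let $\mathcal S$ be the set of $\rho'\in\mathcal R$ for which all answers recorded by Algorithm 1 are $\delta$-accurate. The maximin model of [12], with this ambiguity set and the benchmark $Y_{i_k}$, is
$$\max_{z\in\mathcal Z}\ \inf_{\rho'\in\mathcal S}\{\rho'(G(z))-\rho'(Y_{i_k})\}.\tag{8}$$

**Corollary 4.4.** *Under the hypotheses of Theorem 3.3, with probability at least $1-2/N$, every solution of (8) has loss at most (1).*

*Proof.* Work on the success event of the preceding proof. The final particle was accepted at level $i_k$ and has subsidy below $\eta$. Thus the objective of (8) at $\hat z$ is at least $-\delta-\eta$. Since $\rho\in\mathcal S$, every solution $z$ satisfies $\rho(G(z))\ge\rho(Y_{i_k})-\delta-\eta\ge u_k-\eta$. ∎

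The next result allows any answer to be wrong. It covers the logit and probit models without requiring the link function to be known.

**Corollary 4.5.** *Suppose a memoryless decision maker orders prospects of different values correctly with probability at least $\frac12+\kappa\min\{|\rho(W)-\rho(Y)|,1\}$, for a known $\kappa>0$. For $\varepsilon\in(0,1/2]$, a decision with loss at most $\varepsilon$ can be found with probability at least $0.9$ using*
$$\kappa^{-2}\varepsilon^{-2}\,(m\log(2m/\varepsilon))^{O(1)}$$
*questions and operations.*

*Proof.* Take $\delta=\eta=c\varepsilon/(m\log(2m/\varepsilon))$ and $N=\lceil40H\rceil$. For a small absolute constant $c$, the bound (1) is at most $\varepsilon$.

Replace each question by a majority vote over $O(\kappa^{-2}\delta^{-2}\log N)$ repetitions. By Hoeffding's inequality, the vote is wrong with probability at most $N^{-41}$ when the values differ by more than $\delta$. Correcting the vote in these cases defines a memoryless $\delta$-accurate decision maker. The corrected and uncorrected runs coincide with probability at least $1-1/N$, so Theorem 3.3 applies with total failure probability at most $3/N$. ∎

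## 5 Lower bounds

In the next theorem the procedure may compare arbitrary prospects.

**Theorem 5.1.** *For $0<\delta\le(4m)^{-5}$ and $T\ge1$,*
$$\varepsilon^*(m,\delta,T)\ge\Delta-\delta,\qquad\text{where}\quad\Delta=\frac{\delta\,m\log(1/\delta)}{4\log(20T+10)}.$$

*Proof.*

*The instances.* Take one state and $D$ attributes. Let $U$ be a linear isometry from $\mathbb R^m$ onto $\mathbf 1^\perp\subset\mathbb R^D$, and write each prospect as $X=U\zeta+\bar X\mathbf 1$. Let $\mathcal Z=B(0,1)$ and $G(z)=Uz/2$. Put
$$\theta=\frac1{60\sqrt m},\qquad\lambda=\frac{\log(20T+10)}{m\delta}.$$
For a unit vector $w\in\mathbb R^D$, define
$$\varphi_0(\zeta)=|(\zeta,\theta)|,\qquad\varphi_w(\zeta)=\operatorname{dist}\big((\zeta,\theta),\mathbb Rw\big).$$
These functions are convex and 1-Lipschitz, with $0\le\varphi_w\le\varphi_0$. For $s\in\mathbb R$ let
$$\mu^0_s(X)=s-\bar X+D^{-1}e^{\lambda\min\{s,0\}}\varphi_0(\zeta).$$
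Define $\mu^w_s$ by replacing $\varphi_0$ with $\varphi_w$ when $s\le0$, and by $\mu^w_s=\mu^0_s$ when $s>0$. Finally, set
$$\rho_0(X)=\sup\{s:\mu_s^0(X)\le0\},\qquad\rho_w(X)=\sup\{s:\mu_s^w(X)\le0\}.$$

*Membership in $\mathcal R$.* In either family, $\mu_s(X)-s$ is bounded and nondecreasing in $s$, so the supremum is finite. The sets $\{\mu_s\le0\}$ are nested and convex, which gives quasi-concavity.

If $X\ge0$, then $|\zeta|\le|X|\le\|X\|_1=D\bar X$. Adding a nonnegative prospect therefore cannot increase $\mu_s$, which gives monotonicity.

For $h\ge0$ we have $\mu_{s-h}(X)\le\mu_s(X)-h=\mu_s(X+h\mathbf 1)$. Thus $\rho(X+h\mathbf 1)\le\rho(X)+h$. Together with monotonicity, this gives the Lipschitz property.

*The decision maker.* Since $\mu^w_s\le\mu_s^0$, we have $\rho_0\le\rho_w$. Put $\tilde\rho_w=\max\{\rho_0,\rho_w-\delta\}$, and answer yes exactly when $\tilde\rho_w(W)\ge\tilde\rho_w(Y)$. This decision maker is memoryless. She is $\delta$-accurate for $\rho_w$ because $\rho_w-\delta\le\tilde\rho_w\le\rho_w$.

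*Few prospects reveal $w$.* Call $X$ *revealing* if $\varphi_w(\zeta)<e^{-\lambda\delta}\varphi_0(\zeta)$. If $X$ is not revealing, then $\mu^0_{s-\delta}(X)\le\mu^w_s(X)$ for all $s$. Consequently $\rho_w(X)\le\rho_0(X)+\delta$ and $\tilde\rho_w(X)=\rho_0(X)$.

Choose $w$ uniformly on the sphere. The ratio $\varphi_w(\zeta)/\varphi_0(\zeta)$ is the sine of the angle between $w$ and $(\zeta,\theta)$. It equals the length of the projection of $w$ onto $(\zeta,\theta)^\perp$. This projection has density proportional to $(1-|x|^2)^{-1/2}$ on the $m$-dimensional unit ball. The density increases radially, so the length is below $r$ with probability at most $r^m$. A fixed prospect is thus revealing with probability at most $e^{-m\lambda\delta}=1/(20T+10)$.

Run the procedure with answers given by $\rho_0$. Including the prospect $G(\hat z)$ of its output, it generates at most $2T+1$ prospects, all independent of $w$. With probability at least $9/10$, none is revealing. The run against $\tilde\rho_w$ is then identical, and
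$$\rho_w(G(\hat z))\le\rho_0(G(\hat z))+\delta.\tag{9}$$

*The gap.* We have $e^{-\lambda\Delta}=\delta^{1/4}$. Since $\log(1/\delta)\le\frac32\delta^{-1/4}$, we also have $\Delta\le m\delta^{3/4}/8$. For every $z$,
$$\mu^0_{-\Delta}(G(z))\ge-\frac{m\delta^{3/4}}8+\frac{\delta^{1/4}}{120\,m^{3/2}}>0,$$
because $\delta^{-1/2}\ge32m^{5/2}$. Hence $\rho_0(G(z))\le-\Delta$.

Write $w=g/|g|$ with $g=(g',g_D)$ standard normal. With probability at least $4/5$, both $|g'|^2\le10m$ and $|g_D|\ge1/8$. Then $\zeta_w=\theta g'/g_D$ has norm below $1/2$ and $\varphi_w(\zeta_w)=0$. The decision $2\zeta_w$ is feasible and has $\rho_w(G(2\zeta_w))\ge0$.

By (9), the loss is at least $\Delta-\delta$ with probability at least $7/10$. By averaging, the same holds for some fixed $w$. ∎

**Remark 5.2.** The proof still applies if the decision maker reports the number $\tilde\rho_w(X)$. For concave functions, such reports permit loss $O(m\delta)$ with $\mathrm{poly}(m,\log(1/\delta))$ queries [3]. For fixed $m$ and any such budget, quasi-concavity therefore costs a further factor of order $\log(1/\delta)/\log\log(1/\delta)$.

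**Proposition 5.3.** *The following assertions hold.*

*(i) $\varepsilon^*(m,\delta,T)\ge\delta$ for $0<\delta\le1/2$ and all $T$.*

*(ii) Under logit errors, loss at most $\varepsilon\le1/4$ with probability $2/3$ requires $\Omega(\varepsilon^{-2})$ questions in the worst case.*

*(iii) Suppose all $T$ questions have the form $(G(z),G(z'))$. There is a problem on which, for some $\rho\in\mathcal R$ and with exact answers, the loss is $1/2$ with probability at least $1-(2T+1)2^{-m}$.*

*Proof.* For the first two parts, take $\mathcal Z=B(0,1)$, $G(z)=(z_1/2,-z_1/2)$ and
$$\rho_l(X)=\min\{\max\{X_l,0\},h\},\qquad l=1,2,$$
where $0<h\le1/2$. Every decision has loss $h$ for at least one of these functions.

Part (i). Take $h=\delta$. Always answering yes is $\delta$-accurate for both functions. For one of them, the loss is $\delta$ with probability at least $1/2$.

Part (ii). Take $h=2\varepsilon$. All answer probabilities are $\frac12+O(\varepsilon)$, so the relative entropy between the laws of the two interviews is $O(T\varepsilon^2)$. Success for both functions forces their total variation distance to be at least $1/3$. Pinsker's inequality gives the claim.

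Part (iii). Up to an affine change of variables, take $\mathcal Z=[0,1]^m$ and $G(z)=(z_1,\dots,z_m,1-z_1,\dots,1-z_m)$. For $w\in\{0,1\}^m$ let
$$\rho_w(X)=\max\big\{\tfrac12,\ \min\{X_l:G_l(w)=1\}\big\}.$$
Then $\rho_w\in\mathcal R$ and $\rho_w(G(z))=\max\{\frac12,1-\|z-w\|_\infty\}$. For each $z$, this exceeds $1/2$ for at most one $w$.

Let ties be answered yes, and choose $w$ uniformly. The run in which all answers are yes involves at most $2T+1$ decisions. Except with probability $(2T+1)2^{-m}$, all of them have value $1/2$. In that case it is the actual run, while $\rho^*=1$. ∎

*Proof of the lower bound in Theorem 3.2.* Theorem 5.1 and Proposition 5.3(i) give $\varepsilon^*\ge\max\{\delta,\Delta-\delta\}\ge(\delta+\Delta)/3$. ∎

## 6 History-dependent errors

A decision maker with memory can destroy the reversibility used in Section 4. We replace the walk by independent Gaussian samples and use only (F1)–(F3). No bound on running time is claimed here.

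*Proof of Theorem 3.4.* Let $H=D\log(2m/\eta)$ and $N=\lceil C_1H\rceil$, where $C_1$ is a sufficiently large absolute constant. Put
$$\beta=\sqrt{\log N},\qquad k=\lceil5D\log(2N^4/\eta^2)\rceil.$$
Then $k=O(H\log C_1)$, so we may assume $k\le N$.

*Gaussian updates.* Given a Gaussian law $\gamma=\mathcal N(\bar x,\Sigma)$, call $v$ *admissible* if it is a positive multiple of $(z,1)$ for some $z\in\mathcal Z$ and $v^\top\Sigma^{-1}v=1$. Define
$$\gamma^v=\mathcal N\big(\bar x+\beta v,\ \Sigma+\tfrac14vv^\top\big).$$
This is the law of $X+\tau v$ for independent $X\sim\gamma$ and $\tau\sim\mathcal N(\beta,\frac14)$. The update multiplies $\det\Sigma$ by $5/4$.

Let $v^\circ$ be the admissible multiple of $v^*$. Since $\mathbb P(\tau<0)\le N^{-2}$, Proposition 4.1(iii) gives
$$\gamma^{v^\circ}(K(u))\ge\gamma(K(u))-N^{-2}\qquad(u\le\rho^*).\tag{10}$$

*Estimating all updates from one sample.* Let $\omega_v=d\gamma^v/d\gamma$. It is the density ratio of $\mathcal N(\beta,5/4)$ to $\mathcal N(0,1)$, evaluated at $v^\top\Sigma^{-1}(x-\bar x)$. Direct integration gives
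$$\int\omega_v^2\,d\gamma=\frac4{\sqrt{15}}e^{4\beta^2/3}\le N^2.$$
Draw $J=N^{15}$ independent points $x_s$ from $\gamma$. For a set $E$, put
$$\hat\gamma^v(E)=\frac1J\sum_{s:\,x_s\in E}\min\{\omega_v(x_s),N^4\}.$$
Truncation introduces bias at most $N^{-4}\int\omega_v^2\,d\gamma\le N^{-2}$.

Each set $\{\omega_v>r\}$ is a union of two half-spaces. For fixed $E$, the sets $E\cap\{\omega_v>r\}$ therefore form a class of Vapnik–Chervonenkis dimension $O(D)$. By the Vapnik–Chervonenkis inequality, their empirical probabilities are uniformly accurate to $N^{-6}$, except with probability $J^{O(D)}\exp(-JN^{-12}/32)$.

Integrate over $r\in[0,N^4]$, and note that $\log(I+2)\le N$. For any $I+2$ sets $E$ fixed before sampling, with probability at least $1-N^{-2}$,
$$|\hat\gamma^v(E)-\gamma^v(E)|\le2N^{-2}\quad\text{for all these }E\text{ and all admissible }v.\tag{11}$$

*The procedure.* Start with $\gamma_0=\mathcal N((0,3/4),N^{-4}\mathrm{Id})$ and put $p_j=1-1/N-5j/N^2$. In round $j=1,\dots,k$, draw a sample as above from $\gamma_{j-1}$.

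To try level $i$, test every sample point at that level, and let $E_i$ be the set of accepted points. The level *passes* if $\hat\gamma^v(E_i)\ge p_{j-1}-3N^{-2}$ for some admissible $v$. Bisect between $0$ and $I$, raising the lower endpoint on a pass and lowering the upper endpoint otherwise. Let $i_j$ be the final lower endpoint, let $v_j$ be an admissible maximizer of $\hat\gamma^v(E_{i_j})$, and set $\gamma_j=\gamma_{j-1}^{v_j}$.

After round $k$, draw $(\xi,y)\sim\gamma_k$. Output $\xi/y$ if the point lies in $\mathcal X$, and $0$ otherwise. The procedure asks $N^{O(1)}$ questions.

*Value is retained.* Put $u_0=\rho^*$ and $u_j=\min\{\rho^*,\rho(Y_{i_j})-\delta\}$. Suppose that in each round (11) holds for $K(u_{j-1})$ and for all the sets $K(\rho(Y_i)-\delta)$. These sets are determined before that round's sample, so this event has probability at least $1-1/N$. We prove by induction that
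$$\gamma_j(K(u_j))\ge p_j,\qquad u_j\ge\rho^*-j(2\delta+\eta).\tag{12}$$

The set $\mathcal X_0$ contains the ball of radius $1/(4m)$ about $(0,3/4)$. Markov's inequality gives $\gamma_0(\mathcal X_0)\ge1-16m^2D/N^4\ge p_0$, which proves the case $j=0$.

In round $j$, every level safe for $u_{j-1}$ passes, by (F2), (10) and (11). Hence $i_j$ passes and $i_j+1$ is not safe. Fact (F3) gives the second inequality in (12). Facts (F1) and (11) give $\gamma_j(K(u_j))\ge p_{j-1}-5N^{-2}=p_j$.

*The subsidy vanishes.* The final covariance has determinant $(5/4)^kN^{-4D}$, so its largest eigenvalue is at least $2/\eta^2$. Let $S$ be the sum of the last coordinates of $v_1,\dots,v_k$. Each $|v_j|$ is at most $\sqrt2$ times its last coordinate. The same eigenvalue is therefore at most $N^{-4}+S^2/2$, and so $S\ge1/\eta$.

Under $\gamma_k$, the coordinate $y$ has mean at least $\beta S$ and variance at most $N^{-4}+S^2/4\le S^2$. Thus $y\ge1/\eta$ except with probability $e^{-(\beta-1)^2/2}$.

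Combining this with (12), the loss is at most $k(2\delta+\eta)+\eta$, except with probability $7/N+e^{-(\beta-1)^2/2}$. This is below $1/3$ when $C_1$ is large. ∎

## 7 Conclusion

For Lipschitz choice functions, monotonicity and quasi-concavity suffice to find a nearly optimal decision from polynomially many imprecise comparisons. The relevant dimension is the number of decision variables, regardless of the numbers of attributes and states. Theorem 3.2 gives the optimal trade-off up to absolute constants, and Proposition 5.3 shows that hypothetical prospects are indispensable.

Two questions remain. The exponent $40$ has not been optimized, and a practical questionnaire would need a much smaller one. For history-dependent errors, we do not know whether the factor $1/\log T$ in the loss can be recovered, or whether the guarantee of Theorem 3.4 can be achieved in polynomial time.

## Appendix A. Basic results

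The following standard facts justify the frame in Algorithm 1.

**Proposition A.1.** *Let $x_1,\dots,x_{R+1}$ be independent and identically distributed with a density on $\mathbb R^D$, where $R\ge D+1$. Let $\bar x$ be the mean of the first $R$ points and $\Sigma=\sum_{s\le R}(x_s-\bar x)(x_s-\bar x)^\top$. Then $\Sigma$ is almost surely invertible, and the following assertions hold.*

*(i) $\bar x+R^{-1}\Sigma^{1/2}B(0,1)\subset\operatorname{conv}\{x_1,\dots,x_R\}$.*

*(ii) $\mathbb P\big(|\Sigma^{-1/2}(x_{R+1}-\bar x)|>1\big)\le2(D+1)/(R+1)$.*

*Proof.* The first $R$ points almost surely span $\mathbb R^D$ affinely, which gives invertibility.

Part (i). For $|h|\le1$, let $\alpha_s=(x_s-\bar x)^\top\Sigma^{-1/2}h$. Then $\sum_s\alpha_s=0$ and $\sum_s\alpha_s^2\le1$, so the numbers $(1+\alpha_s)/R$ are convex weights. The corresponding combination of the $x_s$ is $\bar x+R^{-1}\Sigma^{1/2}h$.

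Part (ii). Put $\hat x_s=(x_s,1)$ and $\Gamma_j=\sum_{s\le j}\hat x_s\hat x_s^\top$. The nonnegative numbers $\ell_s=\hat x_s^\top\Gamma_{R+1}^{-1}\hat x_s$ are exchangeable and sum to $D+1$. Thus $\mathbb E\,\ell_{R+1}=(D+1)/(R+1)$.

By the Sherman–Morrison formula, $\ell_{R+1}=r/(1+r)$, where
$$r=\hat x_{R+1}^\top\Gamma_R^{-1}\hat x_{R+1}=\frac1R+|\Sigma^{-1/2}(x_{R+1}-\bar x)|^2.$$
The event in (ii) implies $\ell_{R+1}>1/2$, and Markov's inequality gives the bound. ∎
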